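# Worldviews That Never Settle

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model of Ba, Dmitriev, Hang, and Papazyan (2025), a biased sender who knows the success rates of two bandit arms selectively discloses outcomes of the arm that a myopic agent did not pull. The agent uses a Bayes factor to choose between the correct model of her behavior and one in which she is unbiased. Their long-run analysis begins at the agent's final switch between arms. I ask whether there is one. If the prior has atoms at the true success rates, there almost surely is, under every disclosure strategy. Suppose instead that the prior has no atom at the inferior arm's rate and puts weight on superior rates that the sender can imitate. Then she can almost surely keep him alternating between arms and worldviews forever, however sticky his switching.

For prior densities bounded away from zero and infinity, I count the resulting mistakes. A sender who reports the better arm fairly causes an explicit multiple of $\log\log t$ mistakes by imitating a fixed superior rate, and an explicit multiple of $\log t$ by imitating a secretly drawn one. For such priors, the largest mistake rate that any strategy can guarantee is exactly half the Lai–Robbins rate.

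Keywords: misspecified learning, model switching, selective disclosure, Occam factor, bandit problems.

## 1 Introduction

Trust in a source can be lost and regained. A reader follows an outlet's advice, is disappointed, and concludes that the outlet is biased. After a long run of coverage that looks impartial, he gives it another chance. One might expect a statistically sophisticated reader to go through this only finitely often.

Ba, Dmitriev, Hang, and Papazyan (2025), henceforth BDHP, provide a model in which to test that expectation. An agent chooses between two arms, and a sender who favors the worse arm selectively discloses outcomes he does not see. He compares the correct model of the sender with a model in which she hides nothing. When he observes the arm he pulls, BDHP express the limiting Bayes factor in terms of the sample collected before his *final switch* between arms. They take the existence of this switch for granted and use simulations to study where he ends up.

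This paper asks whether the agent makes a final switch and, if he does not, how often the sender can bring him back to the worse arm. I allow any prior with the true rates in its support, and any history-dependent, randomized disclosure strategy.

Proposition 2 limits what any strategy can do. The share of periods spent on the worse arm tends to zero or to one. It tends to zero with a probability that the sender cannot make arbitrarily small. In that case the number of mistakes is bounded in terms of how little prior mass lies near the worse arm's true rate. With atoms at both true rates a final switch always exists, which supplies the step that BDHP's analysis needs.

Without atoms the picture changes. Suppose the prior has a density bounded away from zero and infinity, and the sender reports the better arm fairly. Proposition 3 shows that BDHP's stationary strategies, which make the worse arm imitate a fixed superior rate, then produce endless switching. The number of mistakes by period $t$ is asymptotic to an explicit multiple of $\log\log t$. If the sender instead draws the imitated rate once, in secret, the count rises to an explicit multiple of $\log t$. In both cases the agent's beliefs under the correct model converge to the truth, yet he abandons that model infinitely often.

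For such priors, the most that any strategy can guarantee is asymptotically
$$\frac{\log t}{2\,\mathrm{kl}(\mu_2^*,\mu_1^*)}$$
mistakes (Corollary 2). Here $\mu_1^*>\mu_2^*$ are the true rates and $\mathrm{kl}$ is the Bernoulli Kullback–Leibler divergence. Secret draws approach this bound whenever rates just above $\mu_1^*$ can be imitated. A history-dependent strategy attains it exactly, without help from the false model (Proposition 4). None of these rates depends on the stickiness of switching.

**Related Literature** The model is that of BDHP, who consider discrete priors and stationary strategies. I use their February 2025 version and have not seen the later revision. The switching rule is from Ba (2026).

The closest other work is Jin (2026), who studies learning in analytic models with smooth priors. He shows that, with exogenous data, a model switcher settles on the model with the smaller learning coefficient. He also shows that this preference for simplicity can make a correctly specified Bayesian cycle, at a prior-null set of true parameters. The qualitative idea that an Occam factor can sustain cycles is therefore his. I add a sender who designs the data, arbitrary priors, exact almost-sure mistake counts, and a matching bound over all strategies. The $\log\log t$ law concerns a case where the two learning coefficients are equal. Cycles under misspecification go back to Nyarko (1991).

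Several ingredients are classical. The $\frac12\log t$ cost of an unknown parameter appears in Schwarz (1978) and Clarke and Barron (1990). Vuong (1989) and Yang and Zhu (2018) obtain nondegenerate limit laws when comparing overlapping models, and Darling and Erdős (1956) study running maxima of normalized sums. Randomizing to pass a statistical test is familiar from Sandroni (2003). Proposition 4 uses the pooling idea of Kamenica and Gentzkow (2011).

Finally, Bird and Frug (2025) ask when filtered hard evidence can distort long-run learning, and Banihashem et al. (2023) study how myopic agents get stuck on an inferior arm without a sender.

## 2 Model

### 2.1 Preliminaries

**Objective environment** In period $t=1,2,\ldots$, arm $i\in\{1,2\}$ generates an independent outcome $x_{i,t}\sim\text{Bernoulli}(\mu_i)$. Agent regards $\mu_1,\mu_2$ as independent draws from a probability measure $p$ on $[0,1]$ with support $\mathcal M$. The true rates satisfy $0<\mu_2^*<\mu_1^*<1$ and lie in $\mathcal M$. Sender knows them. Probabilities refer to the true rates unless stated otherwise.

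**Signals** In the main environment, Agent pulls arm $a(t)$ and sees its outcome. Sender sees the other arm's outcome with probability $\gamma\in(0,1]$. Her report is either that outcome, if she saw it, or silence $\varnothing$. I also use BDHP's baseline environment. There Agent sees arm 1 and Sender reports on arm 2, whichever arm is pulled.

**Sender strategies** A strategy is any rule for deciding whether to disclose. It may depend on Agent's history, Sender's own observations, and private randomness.

**Subjective models** Model $m_b$ describes $\gamma$ and Sender's strategy correctly. Model $m_{ub}$ says that she sees the outcome with probability $\hat\gamma\in(0,\gamma)$ and always discloses it. Let $\mathrm{CLR}^t$ be the Bayes factor of $m_b$ against $m_{ub}$ after period $t$.

**Model switching and actions** Agent starts with either model. He changes models when the Bayes factor in favor of the other one exceeds $\alpha\ge1$. He pulls the arm with the higher posterior mean under his current model, and a fair coin, tossed publicly each period, breaks ties. Let $N_i(t)$ count the pulls of arm $i$ through period $t$. Thus $N_2(t)$ counts mistakes.

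**Targets** Following BDHP, suppose Sender discloses successes and failures of arm $i$ with probabilities
$$d_{i,s}=\frac{\hat\gamma\hat\mu_i}{\gamma\mu_i^*},\qquad d_{i,f}=\frac{\hat\gamma(1-\hat\mu_i)}{\gamma(1-\mu_i^*)}.\tag{1}$$
Her reports then look like those of an unbiased sender facing rate $\hat\mu_i$. The superior rates she can imitate on arm 2 are
$$\mathcal L=\{\nu\in(\mu_1^*,1):\hat\gamma\nu\le\gamma\mu_2^*\}.$$

- A *fixed target* is rule (1) with a given $\hat\mu_2\in\mathcal L\cap\mathcal M$.
- A *secret target* is rule (1) with $\hat\mu_2$ drawn once from $p(\cdot\mid J)$, where $J\subset\mathcal L$ is a compact interval with $p(J)>0$. Under $m_b$, Agent knows this lottery but not its outcome.

In both cases she uses (1) on arm 1 with a fixed $\hat\mu_1\in(0,1)$ for which the probabilities are at most one. She is *fair to arm 1* if $\hat\mu_1=\mu_1^*$, which is always possible.

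**Prior surprise** Define
$$H_i(t)=-\log\int e^{-t(\mu-\mu_i^*)^2}\,p(d\mu).\tag{2}$$
This measures how surprising the true rate is when viewed at resolution $t^{-1/2}$. The function is nondecreasing and concave with $H_i(0)=0$, so $H_i(Ct)\le CH_i(t)$ for $C\ge1$. Its limit is $-\log p(\{\mu_i^*\})$, so it is bounded exactly when $\mu_i^*$ is an atom.

Call $p$ *regular at* $\mu$ if, near $\mu$, it has a density bounded away from zero and infinity. Regularity at $\mu_i^*$ gives $H_i(t)=\frac12\log t+O(1)$.

Throughout, $\mathrm{kl}(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$, and $f\sim g$ means $f/g\to1$. An $O(1)$ term is bounded in $t$, with a bound that may be random. In the propositions, $C\ge1$ depends only on $\mu_1^*,\mu_2^*$, and $\hat\gamma$.

### 2.2 Discussion of the Model

**Informed Sender.** As in BDHP, Sender tailors her strategy to the true rates, and Agent draws no inference from her choice of strategy. This assumption is essential. For a given strategy, $1/\mathrm{CLR}^t$ is a nonnegative supermartingale under the predictive law of $m_b$. It therefore has a finite limit at prior-almost every pair of rates. When the truth is not an atom, an informed Sender can choose a strategy whose exceptional set contains it.

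**Myopic Agent.** Except in Propositions 2(iii) and 4, I use myopia only through the following property. For every $\varepsilon\in(0,1)$ there is $\eta>0$ such that
$$\text{Agent pulls arm } i\ \Longrightarrow\ \text{his current posterior gives }\{\mu_i\ge\mu_{3-i}-\varepsilon\}\text{ probability at least }\eta.\tag{3}$$
If that probability is $\pi$, myopia requires $\pi\ge\varepsilon(1-\pi)$, so $\eta=\varepsilon/2$ works.

Property (3) also holds if Agent optimizes within his current model with discount factor $\beta<1$. Relative to knowing the rates, pulling arm $i$ loses at least $\varepsilon(1-\pi)$, while pulling the other arm forever loses at most $\pi/(1-\beta)$.

## 3 Analysis

### 3.1 Environment: Agent Only Sees Arm 1

The baseline environment isolates the evidence that reports alone generate. Here write $B_t=-\log\mathrm{CLR}^t$ for the evidence in favor of the false model. For a finitely supported prior and a fixed target, BDHP show that $B_t$ converges to the log of a ratio of prior probabilities. With a density, it does not converge at all.

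**Proposition 1.** *In the baseline environment, the following hold almost surely for every $\alpha\ge1$.*

*(i) Suppose Sender uses a fixed target and $p$ is regular at $\mu_2^*$ and $\hat\mu_2$. Then $\max_{s\le t}B_s\sim\kappa\log\log t$ and $\min_{s\le t}B_s\sim-\kappa\log\log t$, where*
$$\kappa=\frac{\hat\mu_2-\mu_2^*}{\sqrt{(\hat\mu_2-\mu_2^*)^2+(1-\hat\gamma)\hat\mu_2(1-\hat\mu_2)}}.$$
*Agent switches models and arms infinitely often.*

*(ii) Suppose Sender uses a secret target. Then, for every $\varepsilon\in(0,1)$,*
$$(1-\varepsilon)H_2(t/C)-O(1)\le B_t\le(1+\varepsilon)H_2(Ct)+O(1).$$
*If $p(\{\mu_2^*\})=0$, Agent eventually holds $m_{ub}$ and pulls arm 2 forever.*

With a fixed target, each model traces a curve of report distributions as $\mu_2$ varies. The curves cross at the true distribution, and $\kappa$ is the sine of their angle in the Fisher metric. Sampling noise favors each curve in turn.

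With a secret target, the correct model must fit two unknowns: the rate and the draw. The false model fits only one, and the Bayes factor rewards it for that. In BDHP, a uniform prior or very sticky switching protects Agent from certain deception. Neither protects him against a secret target when $\mu_2^*$ is not an atom.

### 3.2 Environment: Agent Sees Current Arm

Now acting on the false model produces direct evidence against it. Say that Agent is *free* if $N_2(t)/t\to0$ and *captured* if $N_2(t)/t\to1$.

**Proposition 2.** *The following hold for every Sender strategy.*

*(i) Almost surely, Agent is either free or captured.*

*(ii) For every $\varepsilon>0$, almost surely,*
$$N_2(t)\le(1+\varepsilon)\frac{H_2(Ct)}{\mathrm{kl}(\mu_2^*,\mu_1^*)}+O(1)\quad\text{if he is free,}$$
$$N_1(t)\le(1+\varepsilon)\frac{H_1(Ct)}{\mathrm{kl}(\mu_1^*,\mu_2^*)}+O(1)\quad\text{if he is captured.}$$

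*(iii) He is free with probability at least $\delta$, where $\delta>0$ does not depend on the strategy.*

To move from mostly pulling arm 1 to mostly pulling arm 2, Agent must at some point hold large direct samples of both. Sender cannot outweigh those samples. She therefore cannot guarantee capture, and what she can guarantee is decided by the mistakes of a free Agent. The next result counts them.

**Proposition 3.** *Suppose Sender uses a fixed or secret target, and let*
$$\Lambda=\mathrm{kl}(\mu_2^*,\hat\mu_2)+\hat\gamma\,\mathrm{kl}(\hat\mu_1,\mu_1^*).$$
*If she is fair to arm 1, Agent is almost surely free. Whether or not she is fair, the following hold almost surely on the event that he is free.*

*(i) His beliefs concentrate at $(\mu_1^*,\mu_2^*)$ under $m_b$ and at $(\mu_1^*,\hat\mu_2)$ under $m_{ub}$. From some period on, he pulls arm 2 exactly when he holds $m_{ub}$.*

*(ii) If the target is fixed and $p$ is regular at $\mu_2^*$ and $\hat\mu_2$, then*
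$$N_2(t)\sim\frac{\kappa}{\Lambda}\log\log t.$$

*(iii) If the target is secret, then for every $\varepsilon\in(0,1)$,*
$$(1-\varepsilon)H_2(t/C)-O(1)\le\Lambda N_2(t)\le(1+\varepsilon)H_2(Ct)+O(1).$$
*In particular, $N_2(t)\sim(\log t)/(2\Lambda)$ if $p$ is regular at $\mu_2^*$.*

While Agent pulls arm 1, Sender accumulates evidence of impartiality as in Proposition 1. When he comes to believe her, he pulls arm 2, and each pull destroys $\Lambda$ units of that evidence on average. He then returns to the correct model. His mistakes thus track the running maximum of $B_t$ divided by $\Lambda$. The threshold $\alpha$ enters this accounting only through an additive constant.

The formula for $\Lambda$ shows that disparaging arm 1 *reduces* the mistake rate of a free Agent. Distorted reports about an arm he already knows well only discredit Sender faster.

Sender can also exploit prior surprise within the correct model, even if $\mathcal L$ is empty. Let $\bar z_j$ be the mean of her first $j$ private observations of arm 2. Call the $j$th observation *alarming* if
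$$\bar z_j<\mu_1^*\quad\text{and}\quad|\bar z_j-\mu_2^*|>j^{-1/2}\log j.$$
Under the *silent strategy*, she discloses each alarming observation with probability $\frac12$ and conceals everything else. A long silence then suggests that arm 2 is either superior or has a rate very close to $\mu_2^*$.

**Proposition 4.** *Suppose $p((\mu_1^*,1))>0$ and Sender uses the silent strategy. The following hold almost surely on the event that Agent is free. He eventually holds $m_b$ forever. If $p(\{\mu_2^*\})=0$, then $N_2(t)\to\infty$. If $p$ is regular at $\mu_1^*$ and $\mu_2^*$, then $N_2(t)\sim(\log t)/(2\,\mathrm{kl}(\mu_2^*,\mu_1^*))$.*

These results answer the opening question.

**Corollary 1.** *(i) If $\mu_1^*$ and $\mu_2^*$ are atoms of $p$, then under every strategy Agent almost surely switches arms finitely often.*

*(ii) Suppose $p((\mu_1^*,1))>0$. Sender can reduce to zero the probability that Agent settles on arm 1 if and only if $p(\{\mu_2^*\})=0$.*

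*(iii) Suppose $p(\{\mu_2^*\})=0$ and $p(\mathcal L)>0$. Under any secret target that is fair to arm 1, Agent almost surely switches both arms and models infinitely often.*

Say that a strategy *guarantees rate* $r$ if $\liminf_t N_2(t)/\log t\ge r$ almost surely.

**Corollary 2.** *Suppose $p$ is regular at $\mu_1^*$ and $\mu_2^*$. For all $\alpha$, $\gamma$, and $\hat\gamma$, the largest rate that Sender can guarantee is*
$$\frac{1}{2\,\mathrm{kl}(\mu_2^*,\mu_1^*)}.$$
*If $\hat\gamma\mu_1^*<\gamma\mu_2^*$, every smaller rate is guaranteed by some secret target.*

For comparison, Lai and Robbins (1985) show that a uniformly good bandit policy, with no sender, makes at least $(1+o(1))\log t/\mathrm{kl}(\mu_2^*,\mu_1^*)$ mistakes in expectation. Such a policy must gather $\log t$ units of evidence against the hypothesis that arm 2 is better. Here Sender can create $\frac12\log t$ units in favor of that hypothesis, and Agent experiments just enough to cancel them.

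**Example 1.** Let $p$ be uniform on $[0,1]$, with $(\mu_1^*,\mu_2^*)=(0.5,0.4)$, $\gamma=1$, and $\hat\gamma=0.65$. If Sender is fair to arm 1, the fixed target $0.6$ yields about $7.0\log\log t$ mistakes asymptotically. Secret targets near $0.5$ approach the optimal guarantee of about $24.8\log t$.

The effect also appears on fine grids.

**Remark 1.** Suppose $\mathcal M$ is finite and Sender uses a secret target that is fair to arm 1. Then
$$\mathbb E[N_2(\infty)\mid\hat\mu_2]\ge\frac{1}{\mathrm{kl}(\mu_2^*,\hat\mu_2)}\log\frac{p(J)}{\alpha\,p(\{\mu_2^*\})}.$$
For a uniform prior on an evenly spaced grid and a given nondegenerate $J$, this grows like the logarithm of the number of grid points.

## 4 Concluding Remarks

Direct experience prevents Sender from guaranteeing that Agent adopts her preferred arm. It need not lead him to a settled choice or a settled view of her. That depends on a feature of the prior that is usually chosen for convenience: whether the truth is an atom.

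I have not computed the largest probability of capture, which is BDHP's objective. The results also rely on Sender knowing the true rates exactly. It would be useful to know how long the alternation lasts when she knows them only approximately.

## A Proofs

### A.1 Common Tools

Asymptotic statements hold almost surely. Write $X_t=\tilde o(Y_t)$ if $|X_t|\le\varepsilon Y_t+O(1)$ for every $\varepsilon>0$. I often omit the argument of $N_i(t)$. Ville's inequality states that a nonnegative supermartingale $Z$ satisfies $\Pr(\sup_tZ_t\ge z)\le\mathbb E Z_0/z$. In particular, its paths are almost surely bounded.

**Likelihoods.** Let $k\in\{b,ub\}$. The probability of Agent's history under model $m_k$ and rates $(\mu_1,\mu_2)$, divided by its true probability, is
$$D_{1,t}(\mu_1)\,D_{2,t}(\mu_2)\,S_{k,t}(\mu_1,\mu_2).$$
The factors $D_{i,t}$ come from his own pulls. If $\bar x_i$ is their mean on arm $i$, then
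$$\log D_{i,t}(\mu)=N_i\,\phi_i(\bar x_i,\mu),\qquad \phi_i(x,\mu)=\mathrm{kl}(x,\mu_i^*)-\mathrm{kl}(x,\mu).$$
The factor $S_{k,t}$ is the product of the ratios of conditional report probabilities. It is a nonnegative supermartingale starting at one, and $S_{b,t}(\mu_1^*,\mu_2^*)=1$.

Summing over the outcomes of the unpulled arms shows that, for any strategy, $S_{k,t}$ is a nonnegative combination of the monomials
$$\mu_1^j(1-\mu_1)^{N_2-j}\mu_2^l(1-\mu_2)^{N_1-l}.\tag{A1}$$
Let $\underline r_i(\mu)\le1\le\bar r_i(\mu)$ be the smaller and larger of $\mu/\mu_i^*$ and $(1-\mu)/(1-\mu_i^*)$. Let $\bar r$ be a constant bounding both $\bar r_i$. Then $\underline r_i^{N_i}\le D_{i,t}\le\bar r_i^{N_i}$, and
$$\underline r_1(\mu_1)^{N_2}S_{k,t}(\mu_1^*,\mu_2)\le S_{k,t}(\mu_1,\mu_2)\le\bar r_1(\mu_1)^{N_2}S_{k,t}(\mu_1^*,\mu_2).\tag{A2}$$
The same holds with the arms interchanged.

Define
$$W_{k,t}(A)=\iint_AD_{1,t}D_{2,t}S_{k,t}\,dp\,dp,\qquad M_{k,t}(F)=\int_FD_{2,t}(\mu)S_{k,t}(\mu_1^*,\mu)\,p(d\mu),$$
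and $G_t=\int D_{1,t}\,dp$. An omitted set means the whole space, so $\mathrm{CLR}^t=W_{b,t}/W_{ub,t}$.

Since $\mu_i^*\in\mathcal M$ and $\underline r_i$ is continuous with $\underline r_i(\mu_i^*)=1$, we have $\int\underline r_i^t\,dp=e^{-o(t)}$. Hence
$$W_{b,t}\ge\int\underline r_1^t\,dp\int\underline r_2^t\,dp=e^{-o(t)}.\tag{A3}$$
This bound is deterministic and independent of the strategy.

Successive pulls of an arm have i.i.d. outcomes. For a closed interval $F$ meeting $(0,1)$, the function $\sup_F\phi_i(x,\cdot)$ is continuous in $x$. The strong law therefore gives
$$\log\sup_FD_{i,t}=-N_i\min_F\mathrm{kl}(\mu_i^*,\cdot)+\tilde o(N_i).\tag{A4}$$

Say that probability measures $\pi_t$ *concentrate exponentially* at $z$ if, for every $\varepsilon>0$, there is $c>0$ with $\pi_t(|\mu-z|>\varepsilon)\le e^{-ct}$ eventually. The arguments for (A3) and (A4), with $z$ in place of $\mu_i^*$, give the following fact.

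**(B)** If $p$ is updated on a Bernoulli sample whose size grows linearly in $t$ and whose mean tends to $z\in\mathcal M\cap(0,1)$, the posterior concentrates exponentially at $z$.

Finally, let $A_\varepsilon=\{\mu_2\ge\mu_1-\varepsilon\}$. If Agent pulls arm 2 under $m_k$ in period $t+1$, then (3) and the switching rule give
$$W_{k,t}(A_\varepsilon)\ge\eta W_{k,t}\ge\eta W_{b,t}/\alpha.\tag{A5}$$

**Lemma 1.** *For any strategy and any rule for picking arms, $-\log M_{b,t}\le H_2(Ct)+\tilde o(H_2(t))$.*

*Proof.* Let $L_t(\mu)$ be the likelihood ratio of the complete sequence $x_{2,1},\ldots,x_{2,t}$ for $\mu$ against $\mu_2^*$. Then $M_{b,t}$ is the conditional expectation of $\int L_t\,dp$ given Agent's history, and it is a positive martingale.

Take a nondegenerate compact interval $I\subset(0,1)$ centered at $\mu_2^*$. For $\mu\in I$ and a suitable $C$,
$$\mathbb E\frac1{L_t(\mu)}=\left(1+\frac{(\mu-\mu_2^*)^2}{\mu(1-\mu)}\right)^t\le\frac1{w(\mu)},\qquad w(\mu)=e^{-Ct(\mu-\mu_2^*)^2}.$$
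Cauchy–Schwarz gives $(\int_Iw\,dp)^2\le\int L_t\,dp\cdot\int_Iw^2/L_t\,dp$. Together with Jensen's inequality, this yields
$$\mathbb E\frac1{M_{b,t}}\le\mathbb E\frac1{\int L_t\,dp}\le\frac1{\int_Iw\,dp}\le\frac{e^{H_2(Ct)}}{p(I)}.$$
The last step holds because $w$ is larger on $I$ than off it.

Apply Doob's inequality to the submartingale $1/M_{b,t}$. The probability that it exceeds $j^2e^j$ at some $t$ with $H_2(Ct)\le j$ is at most $1/(j^2p(I))$. By Borel–Cantelli this happens for no $j\ge j_0$, where $j_0$ is random and finite. Take $j=\max\{j_0,\lceil H_2(Ct)\rceil\}$. ∎

**Lemma 2.** *Let $\pi_t$ concentrate exponentially at $z$, and let $0\le n_t=o(t)$. Suppose $0\le f_t\le K^{n_t}$ everywhere, and $|\log f_t(\mu)|\le Kn_t|\mu-z|$ on a fixed neighborhood of $z$. Then $\log\int f_t\,d\pi_t=\tilde o(n_t)$, and the normalized measures $f_t\,d\pi_t$ concentrate at $z$. Both conclusions are uniform over such $f_t$.*

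*Proof.* Fix a small $\varepsilon>0$. For large $t$, the integral over $|\mu-z|\le\varepsilon$ lies between $\frac12e^{-K\varepsilon n_t}$ and $e^{K\varepsilon n_t}$. The rest is at most $K^{n_t}e^{-ct}$, which is negligible in comparison. ∎

**Lemma 3.** *If Agent is free, his posterior over $\mu_1$ concentrates at $\mu_1^*$ under both models. Moreover, uniformly in $F$,*
$$W_{k,t}([0,1]\times F)=G_t\,M_{k,t}(F)\,e^{\tilde o(N_2)}.$$

*Proof.* By (B), the measures $D_{1,t}\,dp/G_t$ concentrate exponentially at $\mu_1^*$. For each $\mu_2$, apply Lemma 2 with $n_t=N_2$ and $f_t=S_{k,t}(\cdot,\mu_2)/S_{k,t}(\mu_1^*,\mu_2)$. By (A2), its hypotheses hold uniformly in $\mu_2$, and the numerator vanishes whenever the denominator does. Now integrate over $\mu_2$. ∎

Lemmas 1 and 3 also hold with the arms interchanged, with "captured" replacing "free."

### A.2 Proof of Proposition 1

*Proof.* Write $\nu=\hat\mu_2$ and $v=\mu_2^*(1-\mu_2^*)$. Given $\nu$, the reports $y_1,y_2,\ldots$ are i.i.d. on $(1,0,\varnothing)$ with law $q_\nu=(\hat\gamma\nu,\hat\gamma(1-\nu),1-\hat\gamma)$.

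Given $\nu$ and $\mu_2=\mu$, model $m_k$ assigns report $y$ probability
$$q_\nu(y)\bigl(1+(\mu-z_k)\psi_k(y)\bigr).\tag{A6}$$
Here $z_b=\mu_2^*$, $z_{ub}=\nu$, and
$$\psi_b=\left(\frac1{\mu_2^*},\,-\frac1{1-\mu_2^*},\,-\frac{\hat\gamma(\nu-\mu_2^*)}{(1-\hat\gamma)v}\right),\qquad\psi_{ub}=\left(\frac1\nu,\,-\frac1{1-\nu},\,0\right).$$

Let $V_{k,n}(\mu)$ be the probability of the first $n$ reports under $m_k$ and $\mu_2=\mu$, divided by their true probability. If the target is secret, it is integrated out of both. Set $R_{k,n}=\int V_{k,n}\,dp$, a nonnegative supermartingale. The arm-1 factors cancel, so $B_n=\log R_{ub,n}-\log R_{b,n}$.

*Step 1: The posterior $V_{k,n}\,dp/R_{k,n}$ concentrates exponentially at $z_k$.* For $m_{ub}$ this is (B).

For $m_b$, let $\bar d_n$ be the fraction of non-silent reports. By (A6), given $\mu$ and any target, its mean differs from $\hat\gamma$ by at least $c|\mu-\mu_2^*|$, where $c=\hat\gamma(\mu_1^*-\mu_2^*)/v$. Hoeffding's inequality and the bound $2(a-r)_+^2\ge a^2-2r^2$ give
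$$\mathbb E\left[\mathbf 1_{\{|\bar d_n-\hat\gamma|\le r\}}\int_FV_{b,n}\,dp\right]\le e^{2nr^2}\int_Fe^{-c^2n(\mu-\mu_2^*)^2}\,dp,\qquad\Pr(|\bar d_n-\hat\gamma|>r)\le2e^{-2nr^2}.\tag{A7}$$
Take $F=\{|\mu-\mu_2^*|>\varepsilon\}$ and $r=c\varepsilon/2$. By Markov's inequality and Borel–Cantelli, $\int_FV_{b,n}\,dp\le e^{-c^2\varepsilon^2n/4}$ eventually. Since $R_{b,n}\ge\int\underline r_2^n\,dp=e^{-o(n)}$, the claim follows.

Beliefs about $\mu_1$ concentrate at $\mu_1^*$. By (3), Agent eventually pulls arm 2 exactly when he holds $m_{ub}$. It remains to prove the claims about $B_n$.

*Step 2: Secret target.* The true probability of the reports is $\int_J\prod_jq_\nu(y_j)\,p(d\nu)/p(J)$. Hence $R_{ub,n}\ge p(J)$. As $R_{ub,n}$ is also almost surely bounded, $B_n=-\log R_{b,n}+O(1)$. Lemma 1, applied to the rule that always pulls arm 1, gives the upper bound.

If $H_2$ is bounded, the lower bound holds because $R_{b,n}$ is almost surely bounded. Otherwise let $n_j$ be the least $n$ with $H_2(c^2n)\ge j$. Apply (A7) at $n_j$ with $F=[0,1]$ and $r^2=(\log j)/n_j$, and then apply Ville's inequality from $n_j$ on. This gives
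$$\Pr\left(\sup_{n\ge n_j}R_{b,n}>j^4e^{-j}\right)\le3j^{-2}.$$
By Borel–Cantelli, with $j=\lfloor H_2(c^2n)\rfloor$, we get $-\log R_{b,n}\ge H_2(c^2n)-\tilde o(H_2(n))$. This proves (ii).

*Step 3: Expansion for a fixed target.* Both $\psi_k(y_j)$ have mean zero. Let $I_k=\mathbb E\psi_k^2$ and $T_{k,n}=\sum_{j\le n}\psi_k(y_j)$. By the law of the iterated logarithm (LIL), $T_{k,n}$ and $\sum_{j\le n}\psi_k(y_j)^2-nI_k$ are $O(\sqrt{n\log\log n})$. Uniformly for $|\theta|\le n^{-2/5}$, therefore,
$$\log V_{k,n}(z_k+\theta)=\sum_{j\le n}\log(1+\theta\psi_k(y_j))=\theta T_{k,n}-\tfrac12nI_k\theta^2+o(1).$$
At the ends of this window the expression is eventually below $-I_kn^{1/5}/4$. It is concave and vanishes at zero, so the same bound holds outside the window.

The quadratic peaks at $\theta=o(n^{-2/5})$. Integrating and using regularity,
$$\log R_{k,n}=\frac{T_{k,n}^2}{2nI_k}-\frac12\log n+O(1).$$
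Direct calculation gives
$$I_{ub}=\frac{\hat\gamma}{\nu(1-\nu)},\qquad I_b=\frac{\hat\gamma}{v^2}\left(\nu(1-\nu)+\frac{(\nu-\mu_2^*)^2}{1-\hat\gamma}\right),\qquad\mathbb E[\psi_b\psi_{ub}]=\frac{\hat\gamma}v.$$
The correlation $\rho$ between $\psi_b$ and $\psi_{ub}$ thus satisfies $1-\rho^2=\kappa^2$. Put
$$u_k=\frac{\psi_k}{\sqrt{I_k}},\qquad e_\pm=\frac{u_{ub}\pm u_b}{\sqrt{2(1\pm\rho)}},\qquad\xi=\frac{(e_++e_-,\ e_+-e_-)}{\sqrt2}.$$
The vectors $\xi(y_j)$ are i.i.d. and bounded, with mean zero and identity covariance. Writing $X_n=(X_n',X_n'')$ for their partial sums,
$$B_n=\frac\kappa{2n}\left((X_n')^2-(X_n'')^2\right)+O(1).\tag{A8}$$

*Step 4: Running extrema.* The LIL gives $\max_{s\le n}B_s\le(\kappa+o(1))\log\log n$.

For the converse, let $b_n=\sqrt{2n\log\log n}$. For such partial sums and any open $O\subset\mathbb R^2$, the moderate deviation principle (Dembo and Zeitouni, 1998, Theorem 3.7.1) gives
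$$\liminf_n\frac{\log\Pr(X_n/b_n\in O)}{\log\log n}\ge-\inf_{x\in O}|x|^2.$$
Fix $\varepsilon\in(0,\frac14)$ and an integer $Q\ge2$. Consider the independent events
$$E_j=\left\{\left|\frac{X_{Q^j}-X_{Q^{j-1}}}{b_{Q^j-Q^{j-1}}}-(1,0)\right|<\varepsilon\right\}.$$
For large $j$, $\Pr(E_j)\ge j^{-(1-\varepsilon)}$. For large $l$, the probability that no $E_j$ with $l/2<j\le l$ occurs is thus at most $\exp(-l^\varepsilon/2)$. By Borel–Cantelli, one of them occurs for every large $l$.

The LIL gives $|X_{Q^{j-1}}|\le2b_{Q^{j-1}}$ eventually. If $Q$ is large enough, $E_j$ therefore implies $|X_{Q^j}/b_{Q^j}-(1,0)|<2\varepsilon$ for all large $j$. By (A8), it then implies
$$B_{Q^j}\ge\kappa(1-4\varepsilon)\log\log Q^j-O(1).$$
For $Q^l\le n<Q^{l+1}$ and $l/2<j\le l$, we have $\log\log Q^j=\log\log n+O(1)$. Letting $\varepsilon\to0$ proves the claim about the maximum. Interchanging the two coordinates proves the claim about the minimum. ∎

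### A.3 Proof of Proposition 2

*Proof.* **(i)** Let $\varepsilon=(\mu_1^*-\mu_2^*)/3$. Every point of $A_\varepsilon$ satisfies
$$\mu_1\le\mu_1^*-\varepsilon\quad\text{or}\quad\mu_2\ge\mu_2^*+\varepsilon.\tag{A9}$$
By (A4) and Pinsker's inequality $\mathrm{kl}(x,y)\ge2(x-y)^2$,
$$\log\sup_{A_\varepsilon}D_{1,t}D_{2,t}\le-2\varepsilon^2\min(N_1,N_2)+o(t).$$
The supermartingale $Z_t=\iint(S_{b,t}+S_{ub,t})\,dp\,dp$ is almost surely bounded. So (A3) and (A5) imply that $\min(N_1,N_2)=o(t)$ along the dates with $a(t+1)=2$.

Fix $\lambda\in(0,\frac14)$. After some date, Agent pulls arm 1 whenever $N_2/t\in[\lambda,1-\lambda]$. If $N_2/t\le1-\lambda$ at a sufficiently late date, the ratio falls below $\lambda$, and thereafter $N_2(t)<\lambda t+1$. If $N_2/t$ does not tend to one, this applies for every small $\lambda$. Hence $N_2/t\to0$ in that case.

**(ii)** Suppose Agent is free. Fix a small $\varepsilon>0$ and let $F=[\mu_1^*-2\varepsilon,1]$. Consider a late date $t$ after which he pulls arm 2 under $m_k$. By (3) and Lemma 3, his posterior gives $\{\mu_2\in F\}$ probability at least $\eta/2$. Using $W_{k,t}\ge W_{b,t}/\alpha$ and cancelling $G_t$ in Lemma 3,
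$$\log M_{k,t}(F)\ge\log M_{b,t}-\tilde o(N_2).$$
The supermartingale $\int S_{k,t}(\mu_1^*,\mu)\,p(d\mu)$ is almost surely bounded. Thus (A4) gives
$$\log M_{k,t}(F)\le-N_2\,\mathrm{kl}(\mu_2^*,\mu_1^*-2\varepsilon)+\tilde o(N_2).$$
Combining these inequalities with Lemma 1,
$$N_2\,\mathrm{kl}(\mu_2^*,\mu_1^*-2\varepsilon)\le H_2(Ct)+\tilde o(H_2(t))+\tilde o(N_2).$$
The count $N_2$ rises only after such dates, and then by one, so this bound extends to all $t$. Since $\varepsilon$ is arbitrary, the first inequality follows.

Suppose Agent is captured. At late dates with $a(t+1)=2$, his posterior gives $\{\mu_1\le\mu_2^*+2\varepsilon\}$ probability at least $\eta/2$. The same argument with the arms interchanged bounds $N_1$ at those dates. For large $t$ there is such a date in $[t,2t]$, so doubling $C$ gives the second inequality.

**(iii)** Let $E$ be the event that the first $n$ coins favor arm 1 and $x_{1,1}=\cdots=x_{1,n}=1$. Then $\Pr(E)=(\mu_1^*/2)^n$. I will choose $n$ independently of the strategy.

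On $E$, Agent pulls arm 1 in the first $n$ periods. To see this, suppose he has done so for $s<n$ periods. By (A1), under either model his posterior over $\mu_1$ is proportional to $\mu^s\,dp$. His posterior over $\mu_2$ is a mixture of laws proportional to $\mu^l(1-\mu)^{s-l}\,dp$. Each of these is dominated by the first law in the likelihood-ratio order. So arm 1 is weakly optimal, and the coin resolves any tie in its favor.

Conditioning on $E$ does not change the law of any report given the preceding public events. Indeed, the part of $E$ already realized is public, and the rest is independent of everything so far. Hence $Z_t$ remains a supermartingale, and
$$\Pr\left(\sup_tZ_t\le8\,\Big|\,E\right)\ge\tfrac34.$$

Let $\varepsilon=(\mu_1^*-\mu_2^*)/3$, and choose an integer $K$ with $K\varepsilon^2\ge\log\bar r+\varepsilon^2$. Note that $\phi_1(x,\mu)$ decreases in $x$ when $\mu<\mu_1^*$. By continuity and Pinsker's inequality, there is $\zeta>0$ such that $x_1\ge\mu_1^*-\zeta$ and $|x_2-\mu_2^*|\le\zeta$ imply
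$$\sup_{\mu\le\mu_1^*-\varepsilon}\phi_1(x_1,\mu)\le-\tfrac32\varepsilon^2,\qquad\sup_\mu\phi_2(x_2,\mu)\le\frac{\varepsilon^2}{2K},\qquad\sup_{\mu\ge\mu_2^*+\varepsilon}\phi_2(x_2,\mu)\le-\varepsilon^2.$$
By Hoeffding's inequality, given $E$, the sample means $\bar x_1,\bar x_2$ meet these conditions at all sample sizes $N\ge n$ with probability at least $1-3\sum_{N\ge n}e^{-2\zeta^2N}$. This exceeds $\frac34$ for large $n$.

Suppose this event occurs and $\sup_t Z_t\le8$. Consider any date with $N_1=N\ge n$ and $N_2=KN$. In both cases of (A9) we have $D_{1,t}D_{2,t}\le e^{-\varepsilon^2N}$. Thus $W_{k,t}(A_\varepsilon)\le8e^{-\varepsilon^2t/(K+1)}$ for both models. If $n$ is large, (A3) shows that (A5) fails, so Agent pulls arm 1.

The integer $N_2-KN_1$ is negative at date $n$, rises only in unit steps, and cannot rise from zero. Agent is therefore not captured. By (i), he is free with probability at least $\delta=\frac12(\mu_1^*/2)^n$. ∎

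### A.4 Proof of Proposition 3

*Proof.* Given the target, successive reports on each arm are i.i.d. Define $V_{k,n}$, $R_{k,n}$, $B_n$, and $z_k$ from the reports on arm 2, as in Section A.2. The rule for arm 1 does not depend on the draw, so
$$S_{k,t}(\mu_1,\mu_2)=U_{k,t}(\mu_1)\,V_{k,N_1}(\mu_2),$$
where $U_{k,t}$ is the likelihood ratio of the $N_2$ reports on arm 1. We have $U_{b,t}(\mu_1^*)=1$, and the strong law gives
$$\log U_{ub,t}(\mu_1^*)=-N_2\,\hat\gamma\,\mathrm{kl}(\hat\mu_1,\mu_1^*)+\tilde o(N_2).$$

Suppose Sender is fair to arm 1 and Agent is captured. Both models treat the outcomes of arm 1 that he has seen as a Bernoulli sample. Its size grows linearly and its mean tends to $\mu_1^*$. By (B) and Lemma 3 with the arms interchanged, both posteriors concentrate at $(\mu_1^*,\mu_2^*)$. By (3) he eventually pulls only arm 1, a contradiction. So he is almost surely free, by Proposition 2(i).

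For the rest of the proof, allow any $\hat\mu_1$ and suppose Agent is free. Since $N_1\sim t$, Step 1 of Section A.2 lets us apply Lemma 2 with
$$d\pi_t=V_{k,N_1}\,dp/R_{k,N_1},\qquad f_t=D_{2,t}/D_{2,t}(z_k),\qquad n_t=N_2.$$
The posterior over $\mu_2$ therefore concentrates at $z_k$. With Lemma 3 and (3), this proves (i).

Lemma 2 also gives
$$M_{k,t}=U_{k,t}(\mu_1^*)\,R_{k,N_1}\,D_{2,t}(z_k)\,e^{\tilde o(N_2)}.$$
Lemma 3 and (A4) now yield
$$-\log\mathrm{CLR}^t=B_{N_1(t)}-\Lambda N_2(t)+\tilde o(N_2(t)).\tag{A10}$$

Let $B_t^*=\max_{0\le n\le t}B_n$, and fix $\varepsilon\in(0,\Lambda)$. At late dates with $a(t+1)=2$, Agent holds $m_{ub}$, so $\mathrm{CLR}^t\le\alpha$. By (A10),
$$(\Lambda-\varepsilon)N_2(t)\le B_t^*+O(1).\tag{A11}$$
This extends to all $t$, because $N_2$ rises only after such dates.

Conversely, $N_1(t)>t/2$ for large $t$. Each $n\le t/2$ then equals $N_1(s)$ for some $s<t$ with $a(s+1)=1$. For all but finitely many $n$, Agent holds $m_b$ in period $s+1$, so $\mathrm{CLR}^s\ge1/\alpha$. Since $N_2(s)\le N_2(t)$, (A10) gives
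$$B^*_{\lfloor t/2\rfloor}\le(\Lambda+\varepsilon)N_2(t)+O(1).\tag{A12}$$
Substituting Proposition 1 into (A11) and (A12), and enlarging $C$, proves (ii) and (iii). ∎

### A.5 Proof of Proposition 4

*Proof.* Suppose Agent is free, and write $n=N_1(t)$ and $r_n=n^{-1/2}\log^2n$. The successive reports on arm 2 have the same law as if arm 1 were always pulled. Let $P_\mu$ be that law when $\mu_2=\mu$, and let $y$ be the realized infinite sequence. Then $S_{b,t}=V_n(\mu_2)$, where
$$V_n(\mu)=\frac{P_\mu(y_1,\ldots,y_n)}{P_{\mu_2^*}(y_1,\ldots,y_n)}.$$

*Step 1: Superior rates remain plausible.* By the LIL, only finitely many observations are alarming. Thus $y$ lies in the countable set of eventually silent sequences, and almost surely $P_{\mu_2^*}(\{y\})>0$. It follows that $V_n=O(1)$ uniformly in $\mu$.

Under any $\mu\in(\mu_1^*,1)$, alarms are also almost surely finite in number. The segment of $y$ through its last disclosure has positive $P_\mu$-probability, and each later alarm is concealed with probability $\frac12$. Hence $V_n(\mu)\ge P_\mu(\{y\})>0$.

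Fix $\nu\in\mathcal M\cap(\mu_1^*,1)$. Integrate over arbitrarily small closed intervals around $\nu$. On each, $D_{2,t}$ is smallest at an endpoint, so (A4) gives
$$M_{b,t}\ge\int(\mu-\mu_1^*)_+D_{2,t}V_n\,dp\ge\exp\left(-N_2\,\mathrm{kl}(\mu_2^*,\nu)-\tilde o(N_2)\right).\tag{A13}$$
Model $m_{ub}$ gives each silence probability $1-\hat\gamma$, so $M_{ub,t}=O(\bar r^{N_2}(1-\hat\gamma)^t)$. By Lemma 3, $\mathrm{CLR}^t\to\infty$, and Agent eventually holds $m_b$.

*Step 2: Other inferior rates are excluded.* Let $\mu<\mu_1^*-r_n$ and $|\mu-\mu_2^*|>r_n$. By Hoeffding's inequality, the following hold outside an event of probability $O(1/n)$ under $\mu$, uniformly in such $\mu$:

- Sender makes at least $\gamma n/2$ observations in her first $n$ opportunities.
- For every $j\in[\gamma n/4,\gamma n/2]$, we have $|\bar z_j-\mu|\le r_n/2$.

For large $n$, all observations with $j$ in this range are then alarming. The chance that she conceals them all is exponentially small. Since $y$ has no disclosure that late, $V_n(\mu)=O(1/n)$ uniformly in such $\mu$.

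*Step 3: Agent's choice.* Let $g_t$ be the distance between $\mu_1^*$ and the posterior mean of $\mu_1$ under $m_b$. By Lemma 3, $g_t\to0$. At late dates with $a(t+1)=1$, myopia requires
$$\int(\mu-\mu_1^*)_+D_{2,t}V_n\,dp\le\int\bigl((\mu_1^*-\mu)_++g_t\bigr)D_{2,t}V_n\,dp.$$
Bound the left side by (A13). For the right side, use Step 2, $V_n=O(1)$, and $\sup D_{2,t}=e^{\tilde o(N_2)}$. This gives
$$N_2\,\mathrm{kl}(\mu_2^*,\nu)+\tilde o(N_2)\ge-\log\bigl(p(|\mu-\mu_2^*|\le r_n)+r_n+g_t\bigr).\tag{A14}$$
If $p(\{\mu_2^*\})=0$, the right side diverges, so $N_2\to\infty$.

Now suppose $p$ is regular at both true rates. The LIL and Pinsker's inequality give $D_{1,t}(\mu)\le e^{-\log^4n}$ for $|\mu-\mu_1^*|>r_n$ and large $n$. Also, $G_t\ge\int\underline r_1^n\,dp\ge c/n$ for some $c>0$. Hence $g_t=O(r_n)$, and the right side of (A14) is $(\frac12+o(1))\log t$.

Every late interval $[t/2,t]$ contains a date at which (A14) applies. Letting $\nu\downarrow\mu_1^*$ gives
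$$\liminf_t \frac{N_2(t)}{\log t}\ge\frac1{2\,\mathrm{kl}(\mu_2^*,\mu_1^*)}.$$
Proposition 2(ii) gives the matching upper bound. ∎

### A.6 Proofs of the Corollaries and Remark 1

*Proof of Corollary 1.* An atom at $\mu_i^*$ makes $H_i$ bounded. Proposition 2 then gives (i) and the "only if" part of (ii). Propositions 2(i) and 4 give the "if" part. In (iii), Proposition 3 shows that $N_1$ and $N_2$ both diverge and that Agent's arm eventually identifies his model. ∎

*Proof of Corollary 2.* By Proposition 2(ii)–(iii), no larger rate can be guaranteed. By Propositions 2(i) and 4, the silent strategy guarantees the stated rate.

If $\hat\gamma\mu_1^*<\gamma\mu_2^*$, then for small $\varepsilon$ the interval $J=[\mu_1^*+\varepsilon,\mu_1^*+2\varepsilon]$ lies in $\mathcal L$ and has positive prior probability. By Proposition 3, the corresponding secret target that is fair to arm 1 guarantees rate $1/(2\,\mathrm{kl}(\mu_2^*,\mu_1^*+2\varepsilon))$. ∎

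*Proof of Remark 1.* By Proposition 3, $N_2(\infty)<\infty$ and Agent eventually holds $m_b$. Fairness makes the arm-1 factors of the two models identical. Step 1 of Section A.2 therefore gives, for large $t$,
$$\frac1\alpha\le\mathrm{CLR}^t=(1+o(1))\frac{R_{b,N_1}}{R_{ub,N_1}\,D_{2,\infty}(\hat\mu_2)}.$$
That step also gives $p(\{\mu_2^*\})/R_{b,n}\to1$, and Step 2 gives $R_{ub,n}\ge p(J)$. Hence
$$-\log D_{2,\infty}(\hat\mu_2)\ge\log\frac{p(J)}{\alpha\,p(\{\mu_2^*\})}.$$
If $\mathbb E[N_2(\infty)\mid\hat\mu_2]$ is infinite, there is nothing to prove. Otherwise, by Wald's identity, the left side has conditional mean $\mathrm{kl}(\mu_2^*,\hat\mu_2)\,\mathbb E[N_2(\infty)\mid\hat\mu_2]$. ∎
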